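# The Sparse BFGS Method with Positive Definite Matrix Completion Can Fail on Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Dai and Yamashita asked whether the sparse quasi-Newton update MCQN with Broyden's convex family is globally convergent on uniformly convex functions of any dimension. We show that it can fail for BFGS. For every dimension $n\ge6$ and all Wolfe constants $0<c_1<1/2$, $c_1<c_2<1$, we construct a uniformly convex $C^2$ function with a bordered tridiagonal Hessian, an initial point, an initial matrix and strong Wolfe steps for which the iterates converge linearly to a nonstationary point. The Hessian can be kept arbitrarily close to a fixed matrix. In contrast, if the Broyden parameter stays in a compact subset of $(0,1)$, the method converges from every initial point and matrix on all functions whose Hessian is close enough to a fixed positive definite matrix with the given pattern.

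**Keywords** Quasi-Newton method · Sparsity · Positive definite matrix completion · Global convergence · Counterexample

## 1 Introduction

We study the minimization of $f\in C^2(\mathbb R^n)$ when its Hessian is sparse. Let $F$ be a symmetric set of index pairs that contains the diagonal and whose graph is chordal. A matrix *has pattern $F$* if its entries outside $F$ vanish, and $f$ has pattern $F$ if all its Hessians do.

For $H\succ0$ there is a unique $\mathrm{MD}(H)\succ0$ that agrees with $H$ on $F$ and whose inverse has pattern $F$. It has the largest determinant among the positive definite matrices that agree with $H$ on $F$ [8]. With $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$, the MCQN method of Yamashita [13] is

$$s_k=-\alpha_kH_kg_k,\qquad x_{k+1}=x_k+s_k,\qquad H_{k+1}=\mathrm{MD}(H_k^B),\tag{1.1}$$

where, omitting the index $k$,

$$H^B=H-\frac{Hyy^TH}{y^THy}+\frac{ss^T}{s^Ty}+\phi\,(y^THy)\Big(\frac{s}{s^Ty}-\frac{Hy}{y^THy}\Big)\Big(\frac{s}{s^Ty}-\frac{Hy}{y^THy}\Big)^T.$$

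Here $\phi=0$ is DFP and $\phi=1$ is BFGS. Throughout we fix $0<c_1<1/2$ and $c_1<c_2<1$, and require the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k.\tag{1.2}$$

The strong Wolfe conditions ask in addition that $|g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|$.

Without the completion, global convergence on uniformly convex $C^2$ functions is due to Powell [11] for BFGS, and to Byrd, Nocedal and Yuan [2] for $\phi\in(0,1]$. For MCQN, local superlinear convergence was proved in [13] for DFP and in [5] for $\phi\in[0,1]$. Global convergence was proved in [4] for $n=2$, and the question for general $n$ was posed in [5, Sect. 5].

Liu, Wang, Wen, Yuan and Zhang [9] recently showed that ordinary DFP can fail under the strong Wolfe conditions, even with a Hessian arbitrarily close to the identity. This settles $\phi=0$, for a reason unrelated to sparsity. The counterexamples for ordinary BFGS use nonconvex [3, 7, 10] or nonsmooth [12] functions.

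This paper shows that the completion itself destroys Powell's theorem. Call $f$ *$\kappa$-close to $A\succ0$* on a set if

$$(1-\kappa)A\preceq\nabla^2f(x)\preceq(1+\kappa)A\tag{1.3}$$

on that set. We prove two results.

- **Theorem 4.1.** For $n\ge6$ and the bordered tridiagonal pattern, there is an $A$ such that, for every $\kappa>0$, some strong Wolfe run of MCQN with BFGS converges to a nonstationary point of a $C^2$ function that is $\kappa$-close to $A$.
- **Theorem 3.1.** If $\phi_k$ stays in a compact subset of $(0,1)$, then every Wolfe run converges on functions that are $\kappa$-close to a matrix with pattern $F$, provided $\kappa$ is small. The bound on $\kappa$ does not depend on the dimension.

Together with [9], these results show that a constant $\phi\in[0,1]$ gives global convergence near every strictly convex quadratic, for every chordal pattern, exactly when $0<\phi<1$.

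Section 2 collects identities for the update. Section 3 proves the convergence theorem, Sect. 4 constructs the counterexample, and Sect. 5 lists what remains open.

## 2 Properties of the MCQN Update

As in [5, 13], the agreement of $H_{k+1}$ and $H_k^B$ on $F$ gives

$$\operatorname{tr}(AH_{k+1})=\operatorname{tr}(AH_k^B)\quad\text{for every }A\text{ with pattern }F.\tag{2.1}$$

For the counterexample we single out a coordinate, numbered $0$, and write

$$H=\begin{pmatrix}\sigma^2&\sigma r^T\\ \sigma r&D+rr^T\end{pmatrix},\qquad\sigma>0,\quad D\succ0.$$

The two gradients in a step will have the form $(-1,g)$ and $(-1,g^+)$. In this notation put

$$t=r^Tg-\sigma,\quad z=Dg,\quad v=z+tr,\quad y=g^+-g,$$
$$G=t^2+g^Tz,\quad N=-y^Tv,\quad J=-y^Tz/N.$$

The step is $s=-\alpha(\sigma t,v)$, and we have $(-1,g)^Ts=-\alpha G$ and $(0,y)^Ts=\alpha N$.

**Lemma 2.1** *Suppose that $t\ne0$ and $\alpha,N>0$. Define $\ell>0$ and $h$ by*

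$$\ell^2=J^2+\frac{t^2(y^TDy+\alpha N)}{N^2},\qquad \ell h=\frac{t^2}{N}Dy-Jz.\tag{2.2}$$

*The BFGS update replaces $(\sigma,r,D)$ by*

$$\sigma^+=\ell\sigma,\qquad r^+=\frac{\ell v+h}{t},\qquad D^B=D+\frac{zz^T-hh^T}{t^2}.\tag{2.3}$$

*Proof* Change variables by the inverse of $\left(\begin{smallmatrix}\sigma&0\\ r&I\end{smallmatrix}\right)$. Then $H$ becomes $\operatorname{diag}(1,D)$, and the vectors $H(-1,g)$ and $H(0,y)$ become $d=(t,z)$ and $w=(r^Ty,Dy)$. The update adds

$$\frac{dw^T+wd^T}{N}+\frac{\alpha N+y^TDy+(r^Ty)^2}{N^2}\,dd^T.$$

Since $J=1+t\,r^Ty/N$, the new corner entry is $\ell^2$ and the column below it is $\ell(\ell z+h)/t$. The remaining block is

$$D+\big(\ell zh^T+\ell hz^T+(1+\ell^2)zz^T\big)/t^2.$$

Taking the Schur complement and changing back gives (2.3). □

By (2.2) we may prescribe $\ell$ instead of $\alpha$, as long as the resulting $\alpha$ is positive.

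The *bordered tridiagonal pattern* consists of row $0$, column $0$ and the pairs with $|i-j|\le1$. The lower right block of $H^{-1}$ is $D^{-1}$. For this pattern, therefore, the completion keeps $\sigma$, $r$ and the tridiagonal part of $D$, and fills in the rest by

$$D_{ij}=D_{i,j-1}D_{j-1,j}/D_{j-1,j-1},\qquad j\ge i+2.\tag{2.4}$$

The step commutes with rescaling any coordinate $i\ge1$. It also commutes with multiplying $\sigma$, $g$ and $g^+$ by a common positive factor, which leaves $r$, $D$, $\ell$ and $\alpha$ unchanged.

## 3 Global Convergence Near Quadratics

**Theorem 3.1** *For each $\vartheta\in(0,1/2]$ there is $\kappa>0$, depending only on $\vartheta,c_1,c_2$, with the following property. Consider an infinite run of (1.1)–(1.2) with arbitrary $x_0$, arbitrary $H_0\succ0$ and $\phi_k\in[\vartheta,1-\vartheta]$. Suppose that $A\succ0$ has pattern $F$ and that $f$ is $\kappa$-close to $A$ on the segments $[x_k,x_{k+1}]$ for all large $k$. Then $g_k\to0$ R-linearly.*

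*Proof* Replace $H,s,y,g$ by $A^{1/2}HA^{1/2}$, $A^{1/2}s$, $A^{-1/2}y$, $A^{-1/2}g$. Then $\|y-s\|\le\kappa\|s\|$ for large $k$, and the completion preserves the trace by (2.1). We use the function $\psi(H)=\operatorname{tr}H-\ln\det H$ of Byrd and Nocedal [1] and the quantities

$$\gamma=\frac{y^THy}{s^Ty},\quad\beta=\frac{s^TH^{-1}s}{s^Ty},\quad Q=\frac{\|Hy\|^2}{y^THy},\quad E=\ln\frac{\det H_{k+1}}{\det H^B}.$$

The three terms of

$$\Delta=(\gamma-1-\ln\gamma)+\ln(\beta\gamma)+E$$

are nonnegative.

*Decrease of $\psi$.* The standard identities [2, 5] read

$$\operatorname{tr}H^B=\operatorname{tr}H-(1-\phi)Q-2\phi\frac{s^THy}{s^Ty}+(1+\phi\gamma)\frac{\|s\|^2}{s^Ty},$$
$$\det H^B=\det H\cdot\frac{1+\phi(\beta\gamma-1)}{\gamma}.$$

Since $\|Hy\|\le Q\|y\|$, we have $\gamma\le(1+O(\kappa))Q$ and $|s^THy/s^Ty-\gamma|=O(\kappa)Q$, with absolute constants. Hence, for $\kappa$ small relative to $\vartheta$,

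$$\begin{aligned}\operatorname{tr}H^B-\operatorname{tr}H&\le1-\phi\gamma-(1-\phi)Q+O(\kappa)(1+Q)\\&\le1-\gamma+O(\kappa)(1+\gamma).\end{aligned}\tag{3.1}$$

The second inequality is where $1-\phi\ge\vartheta$ is needed. Also $\ln(1+\phi(\beta\gamma-1))\ge\vartheta\ln(\beta\gamma)$ and $\gamma\le2+2\Delta$. Thus, for an absolute constant $K_1$,

$$\psi(H_{k+1})\le\psi(H_k)-\tfrac12\vartheta\Delta+K_1\kappa.\tag{3.2}$$

*Decrease of $G_k=g_k^TH_kg_k$.* Let $c=g_{k+1}^Ts/g_k^Ts$. By (1.2) and (1.3),

$$c\le c_2,\qquad 1-c\le2(1-c_1)\frac{1+\kappa}{1-\kappa}.$$

So $|c|\le\bar c=\max\{c_2,1-c_1\}<1$ for small $\kappa$.

The vector $w=g_{k+1}-cg_k$ satisfies $w^Ts=0$. This gives

$$s^Ty=\beta(1-c)^2G_k,\qquad w^TH^Bw\le w^THw=(\beta\gamma-1)(1-c)^2G_k.$$

From $(1-c)g_{k+1}=w-cy$ and $H^By=s$ we obtain

$$g_{k+1}^TH^Bg_{k+1}\le(c^2\beta+\beta\gamma-1)G_k.$$

In the original variables $H_{k+1}^{-1}$ has pattern $F$. By (2.1), the eigenvalues of $H_{k+1}^{-1}H^B$ therefore sum to $n$. The smallest one, $\varrho$, then satisfies $\varrho-1-\ln\varrho\le E$, and

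$$G_{k+1}/G_k\le(\bar c^2\beta+\beta\gamma-1)/\varrho.$$

The logarithm of the right side tends to $2\ln\bar c$ as $\Delta\to0$, and it is always at most an absolute constant times $1+\Delta$. Hence there is $K_2$, depending only on $\bar c$, with

$$\ln G_{k+1}\le\ln G_k+\ln\bar c+K_2\Delta.\tag{3.3}$$

*Conclusion.* Let $M=\max\{1,2K_2/\vartheta\}$ and require $MK_1\kappa\le\frac12|\ln\bar c|$. By (3.2) and (3.3), $\ln G_k+M\psi(H_k)$ eventually decreases by at least $\frac12|\ln\bar c|$ per step. Since $\psi(H)\ge\max\{0,-\ln\lambda_{\min}(H)\}$, this quantity is an upper bound for $\ln\|g_k\|^2$. □

**Corollary 3.2** *Let $f$ be uniformly convex and $C^2$ with pattern $F$, and let $\phi_k\in[\vartheta,1-\vartheta]$. If the iterates of (1.1)–(1.2) converge, then their limit is the minimizer.*

*Proof* Take for $A$ the Hessian at the limit. □

For $\kappa=0$ the proof of Theorem 3.1 also covers $\phi=1$. Thus MCQN with BFGS converges on every strictly convex quadratic with pattern $F$.

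## 4 Nonconvergence of MCQN with BFGS

**Theorem 4.1** *Let $n\ge6$ and let $F$ be the bordered tridiagonal pattern. There is a matrix $A\succ0$ with pattern $F$, depending only on $n$ and $c_2$, such that the following holds for every $\kappa\in(0,1)$. There exist*

- *a function $f\in C^2(\mathbb R^n)$ with pattern $F$ that is $\kappa$-close to $A$ on $\mathbb R^n$,*
- *a point $x_0$ and a matrix $H_0\succ0$ whose inverse has pattern $F$,*
- *stepsizes that satisfy the strong Wolfe conditions at every iteration,*

*for which the iterates of (1.1) with $\phi\equiv1$ converge R-linearly to a point where $\|\nabla f\|=1$.*

It suffices to treat $n=6$, with coordinates $0,\dots,5$. Further variables can be given the terms $\frac12(x^{(i)})^2$, the initial value $0$ and an identity block in $H_0$, and they never move.

The plan is as follows. Coordinates $0,2,4$ follow an explicit nonconvergent orbit, whose curvature couples $2$ and $4$ in violation of the pattern. Coordinate $3$ imitates this coupling, which is possible while $H_{33}$ is very large. Coordinates $1$ and $5$ carry small excitations that make $H_{33}$ tend to infinity. We construct the gradients and matrices first and interpolate a function at the end. This order, and the use of a self-similar orbit, are familiar from the nonconvex examples [3, 10].

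### 4.1 A self-similar orbit

A *core step* is the step (2.3) with $r,g\in\mathbb R^2$ and $D$ diagonal, followed by deletion of the off-diagonal entries of $D^B$. Let $R$ exchange the two coordinates. For $\theta\in(0,\pi/4)$ put

$$a=\cos\theta,\quad b=\sin\theta,\quad S=\sin2\theta,\quad C=\cos2\theta,\quad W=1+SC,\quad\lambda=\frac{S+C}{W}.$$

Then $0<\lambda<1$. Define a state by $D=I$ and

$$\bar g=(a,b),\qquad\bar t=\sqrt{S/C},\qquad\bar v=\frac{W}{SC^2}\big((S+C)I+R\big)\bar g,$$
$$\bar r=(\bar v-\bar g)/\bar t,\qquad\bar\sigma=\bar r^T\bar g-\bar t.$$

Both $\bar\sigma$ and the entries of $\bar r$ and $\bar v$ are positive, and $\bar v$ and $R\bar v$ are linearly independent.

Take $g^+=\lambda R\bar g$ and $\ell=\lambda$. Using $\bar g^TR\bar g=S$, $\lambda(S+C)-1=SC/W$ and $S+C-\lambda=\lambda SC$, direct substitution gives

$$N=1,\quad J=1-\lambda S=\frac{C^2}{W},\quad\bar t^2+J=\frac\lambda C,\quad G=1+\bar t^2,\quad\alpha=\bar\alpha:=\frac{\lambda S^2C}{W},$$
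$$h=\bar h:=\frac{(SR-I)\bar g}{C}=(-a,b),\qquad\lambda\bar v+\bar h=R(\bar v-\bar g).\tag{4.1}$$

Since $\bar h_i^2=\bar g_i^2$, the core step maps $(\bar\sigma,\bar r,I,\bar g)$ to $(\lambda\bar\sigma,R\bar r,I,\lambda R\bar g)$. Repeating it gives the *reference orbit*

$$(\sigma,r,D,g)=(\lambda^j\bar\sigma,\;R^j\bar r,\;I,\;\lambda^jR^j\bar g),\qquad j\ge0.$$

Along this orbit,

$$1-\frac NG=\frac{S}{S+C},\qquad y=\bar A(-\bar\alpha v),\qquad\bar A=\frac{C}{\lambda S}(I-\lambda R)\big((S+C)I+R\big)^{-1}.\tag{4.2}$$

The matrix $\bar A$ is positive definite because $S+C>1$. Its off-diagonal entry is negative, and we call it $-\omega_0$.

We next show that small errors in $(D,r)$ can be corrected. Take two core steps from the reference state. In the first, let $g^+$ and $\ell$ be free. In the second, choose them so that the final $(\sigma,g)$ is a free scalar multiple of its reference value. We call these four numbers the *core controls*.

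**Lemma 4.2** *For all $\theta\in(0,\pi/4)$ outside a discrete set, the derivative of the final $(D,r)$ with respect to the core controls is invertible at the reference values.*

*Proof* The determinant is analytic in $\theta$, so it suffices to treat $\theta=\pi/8$. In the orthonormal basis $(a,b),(-b,a)$ we have

$$g=(1,0),\quad y=\tfrac13(-1,2),\quad v=(9,3),\quad r=(8,3),\quad\lambda h=\tfrac23(-1,1),$$
$$t=1,\quad\sigma=7,\quad\lambda^2=\tfrac89,\quad J=\tfrac13,\quad R/\lambda=\tfrac34\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

Diagonal matrices become $d_0I+d_1Z$ with $Z=\left(\begin{smallmatrix}1&-1\\-1&-1\end{smallmatrix}\right)$. The diagonal part of $pq^T$ becomes $\frac12(p^Tq)I+\frac14(p^TZq)Z$.

Parametrize the variations of the controls by

$$\delta y=\tfrac43(e_1-e_2,\,-3e_1+2e_2),\qquad\delta\ell/\ell=4e_3$$

in the first step, and by the final multiple $1+3e_4$. After the first step, apply $R$ and divide $(\sigma,g)$ by $\lambda$. Differentiating (2.2) and (2.3) gives

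$$\delta D=(5e_1+4e_3)I-(2e_1+2e_3)Z,\qquad\delta\sigma=28e_3,$$
$$\delta r=(-e_1+32e_3,\;5e_1+20e_3),\qquad\delta g=(-2e_1+e_2,\;4e_1-3e_2).$$

In the second step, $\delta g^+=(2e_4,2e_4)$ and $\delta\ell/\ell=3e_4-4e_3$. Differentiating that step gives the following coefficients.

| | $e_1$ | $e_2$ | $e_3$ | $e_4$ |
|---|---|---|---|---|
| $\delta t$ | $-5$ | $-1$ | $4$ | $0$ |
| $\delta z$ | $(1,6)$ | $(1,-3)$ | $(2,2)$ | $(0,0)$ |
| $\delta v$ | $(-40,-4)$ | $(-7,-6)$ | $(66,34)$ | $(0,0)$ |
| $3\,\delta N$ | $-50$ | $5$ | $-2$ | $-72$ |
| $9\lambda\,\delta h$ | $(-1,22)$ | $(-26,14)$ | $(-46,100)$ | $(-90,144)$ |
| $12\,\delta d_0^+$ | $49$ | $-28$ | $-74$ | $-234$ |
| $12\,\delta d_1^+$ | $-55$ | $-2$ | $-70$ | $-90$ |
| $9\lambda\,\delta r^+$ | $(9,140)$ | $(-16,-4)$ | $(-70,156)$ | $(126,216)$ |

The last three rows form a $4\times4$ integer matrix with determinant $9937728\ne0$. □

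From now on, fix a small $\theta$ for which Lemma 4.2 holds and

$$\frac S{S+C}<c_2,\qquad\tau:=\frac1{2C}+\frac S4<\frac a{a+b}.\tag{4.3}$$

### 4.2 The orbit in six variables

Now let $r,g\in\mathbb R^5$. Put $\omega=1/D_{33}$, $g_3=\omega q$ and $g_3^+=\omega q^+$. By (2.4), every $D_{ij}$ with $i<3<j$ is a multiple of $\omega$, and

$$\omega^+=\frac{\omega}{1+\omega(z_3^2-h_3^2)/t^2}.$$

In these variables the MCQN step therefore extends smoothly through $\omega=0$.

Place the reference orbit in coordinates $2$ and $4$, and extend it by

$$\omega=0,\quad v_3=0,\quad g_1=g_5=0,\quad r_1=r_3=r_5=0,$$
$$D_{11}=D_{55}=D_{23}=D_{34}=1,\qquad D_{12}=D_{45}=0.\tag{4.4}$$

We will use the identity

$$z_3^+=z_3+(Dy)_3+\sum_i(D^+_{3i}-D_{3i})g_i^+.\tag{4.5}$$

With $(Dy)_3=0$, it shows that (4.4) is preserved.

At the reference step, $\partial v_3/\partial q=1$ and $\partial h_3/\partial q^+=\bar t^2/\lambda$. Since $\bar h^TR\bar g=0$ and $t^+=\lambda\bar t$, equations (2.3) and (4.5) give

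$$\partial v_3^+/\partial q^+=1+\bar t^2\ne0.$$

By the implicit function theorem we may use $v_3$ in place of $g_3$. Thus, near the reference orbit, *we can prescribe $\ell$, $v_3^+$ and $g_i^+$ for $i\ne3$, and the new state depends smoothly on these values and on the old state.* For small $\omega>0$ this is a genuine MCQN step. Indeed, $N,\alpha>0$, and the $2\times2$ diagonal blocks of $D$ are positive definite, so that $D\succ0$.

Let $\nu$ be the sum of the two entries of $\bar v$. Let $X(\varepsilon,\omega)$ be the reference state at $j=0$, modified by setting $D_{33}=1/\omega$ and $v_3=\varepsilon^4\nu$.

**Proposition 4.3** *There is an even $L$ such that, for all sufficiently small $\varepsilon>0$, all $0<\omega\le\varepsilon^2$ and all $|\iota|\le\varepsilon^2$, there are $L$ MCQN steps from $X(\varepsilon,\omega)$ with the following properties.*

(i) *The states and stepsizes are within $O(\varepsilon)$ of the reference values. At time $j$ we have $v_3=\varepsilon^4\lambda^j(\nu+O(\varepsilon))$ and $g_3=O(\omega)$.*

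(ii) *After $(\sigma,g)$ is divided by a factor $\lambda^L(1+O(\varepsilon))$, the final state is described by the same data as $X(\varepsilon,\omega)$, except that*

$$D_{23}=D_{34}=1+\varepsilon^2\iota,\qquad D_{33}\ge1/\omega+\varepsilon^8.$$

*Proof* **Step 1: the equations to be solved.** Write $(a_j,b_j)=R^j(a,b)$. At time $j$ prescribe

$$g_1=\varepsilon\lambda^ja_j\xi_j,\qquad g_5=\varepsilon\lambda^jb_j\xi_j',\qquad v_3=\varepsilon^4\lambda^j(\nu+\varepsilon\chi_j),$$

where $\xi,\xi',\chi$ vanish at $j=0$ and $j=L$. Give $\ell$, $g_2$ and $g_4$ their reference values, except that the last two steps use the core controls. Multiply the final $v_3$ by the same free multiple as the final $(\sigma,g_2,g_4)$.

Let $U$ consist of $\xi$, $\xi'$ and the core controls. Let $\Phi(U,\varepsilon,\omega)$ list the final values of

$$(D_{22}-1,\;D_{44}-1),\qquad(r_2,r_4)-\bar r,\tag{4.6}$$
$$\varepsilon^{-1}(D_{12},\,r_1,\,D_{45},\,r_5),\tag{4.7}$$
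$$\varepsilon^{-2}(D_{11}-1,\;D_{55}-1,\;D_{23}-1,\;D_{34}-1,\;r_3).\tag{4.8}$$

For $\varepsilon=0$, the bracketed quantities in (4.7) and (4.8) stay zero for all small $\omega$ and all core controls near the reference values. This follows from (4.5), since the choice $(Dy)_3=0$ gives $h_3=0$ and $v_3^+=0$.

Regard the prescribed values of $v_3$ for a moment as independent parameters. Changing the signs of coordinates $1$ and $5$ shows that the bracket in (4.7) is odd in $\varepsilon$, while the other brackets are even. The actual values of $v_3$ are multiples of $\varepsilon^4$. Hence $\Phi$ extends smoothly to $\varepsilon=\omega=0$, and locally uniformly in $U$,

$$\Phi(U,\varepsilon,\omega)=\Phi(U,0,0)+O(\varepsilon^2+\omega).\tag{4.9}$$

The limit $\Phi(U,0,0)$ does not depend on $\chi$. The same statements hold at intermediate times.

In the limit, (4.6) depends only on the core controls, and Lemma 4.2 applies to it. We now compute the limits of (4.7) and (4.8) at the reference core controls.

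**Step 2: the limiting equations.** In step $j$, divide $\sigma$, $g$ and $g^+$ by $\lambda^j$, so that $t=\bar t$ in the limit. We keep only leading terms in $\varepsilon$, and $\Delta$ denotes a forward difference in $j$.

Write $D_{12}=\varepsilon\rho_j$ and $w_j=a_j\xi_j$. By (4.1), $h_2=-(-1)^ja_j$. Formula (2.2) gives

$$z_1=\varepsilon(w_j+\rho_ja_j),\qquad h_1=\varepsilon(\eta_j+\rho_jh_2),$$

where

$$\eta_j=(Sw_{j+1}-w_j)/C=h_2\xi_j+t^2a_{j+1}\Delta\xi_j.$$

Put $p_j=r_1/\varepsilon-\rho_jr_2$ and $E_j=(D_{11}-1)/\varepsilon^2-\rho_j^2$. Then (2.3) yields

$$\Delta\rho_j=(a_jw_j-h_2\eta_j)/t^2=(-1)^j\tfrac S2\Delta\xi_j,\tag{4.10}$$
$$p_{j+1}=\lambda p_j+(\lambda w_j+\eta_j)/t-r_2^+\Delta\rho_j,\tag{4.11}$$
$$\Delta E_j=\frac{w_j^2-\eta_j^2}{t^2}-(\Delta\rho_j)^2=S\Big(\frac{(-1)^j}{2}\Delta(\xi_j^2)-\tau(\Delta\xi_j)^2\Big).\tag{4.12}$$

The corresponding quantities $w',\rho',p',E'$ for coordinate $5$ obey the same equations with the parity of $j$ reversed.

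Next write $r_3=\varepsilon^2u_j$. Since $v_3=O(\varepsilon^4)$, we have

$$z_3=-\varepsilon^2tu_j,\qquad h_3=\varepsilon^2tu_{j+1},\qquad(Dy)_3=\varepsilon^2(\lambda u_{j+1}-Ju_j)/t.$$

The pair $(D_{23},D_{34})$ changes by $-\varepsilon^2R^j(u_j\bar g+u_{j+1}\bar h)/t$. By (2.4), the entries $D_{13}$ and $D_{35}$ change by $\varepsilon\Delta\rho_j$ and $\varepsilon\Delta\rho_j'$. Thus (4.5) becomes

$$-\lambda tu_{j+1}=-tu_j+\frac{\lambda u_{j+1}-Ju_j-\lambda Su_j}{t}+\lambda(w_{j+1}\Delta\rho_j+w'_{j+1}\Delta\rho'_j).$$

Use $J+\lambda S=1$ and put $\zeta=\lambda tS/(2G)>0$. We obtain

$$m_j:=\lambda u_{j+1}-u_j=(-1)^j\zeta\big(b_{j+1}\xi'_{j+1}\Delta\xi'_j-a_{j+1}\xi_{j+1}\Delta\xi_j\big).\tag{4.13}$$

Let $M_e$ and $M_o$ be the sums of $m_j$ over even and odd $j$, and let $M_\lambda=\sum_j\lambda^jm_j$. By (4.1), the vector $\varepsilon^{-2}(D_{23}-1,D_{34}-1)+u_jR^j\bar r$ changes by $m_jR^j\bar v/t$. At time $L$, therefore,

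$$\lambda^Lu_L=M_\lambda,\qquad\varepsilon^{-2}(D_{23}-1,D_{34}-1)+u_L\bar r=(M_e\bar v+M_oR\bar v)/t.$$

Up to a diffeomorphism that fixes the origin, the limits of (4.7) and (4.8) are thus four linear forms and five quadratic forms in $(\xi,\xi')$:

$$\rho_L,\ p_L,\ \rho_L',\ p_L'\qquad\text{and}\qquad E_L,\ E_L',\ M_e,\ M_o,\ M_\lambda.\tag{4.14}$$

**Step 3: a regular zero.** We find $L$ and a common zero of the forms (4.14) at which their derivatives are independent and $m\not\equiv0$.

Call a finitely supported sequence, used as $\xi$ or as $\xi'$, a *burst*. Bursts separated by zeros contribute additively. Delaying a burst by an even number $d$ multiplies $p_L$ and $p'_L$ by $\lambda^{-d}$ and $M_\lambda$ by $\lambda^d$. It leaves the other forms unchanged.

For a burst $\xi$ put

$$P=\sum_{j\text{ even}}(\Delta\xi_j)^2,\qquad Q=\sum_{j\text{ odd}}(\Delta\xi_j)^2,\qquad T=\sum_{j\text{ even}}\Delta(\xi_j^2)=-\sum_{j\text{ odd}}\Delta(\xi_j^2).$$

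By (4.12) and (4.13),

$$E_L/S=T-\tau P-\tau Q,\qquad2M_e/\zeta=-b(T+P),\qquad2M_o/\zeta=a(Q-T).$$

Bursts $\xi'$ satisfy the same formulas with $E_L'$ in place of $E_L$ and with the parities exchanged.

If a linear combination of $T,P,Q$ is nonnegative on all bursts, then its $T$-coefficient is zero and its other coefficients are nonnegative. To see this, test it on long truncations of the periodic sequences $(1,1+\delta)$, with $\delta$ small and of either sign, and of $(1,1,-1,-1)$ and its shift.

Suppose now that

$$(xE_L+x'E_L')/S+2(\mu M_e+\mu'M_o)/\zeta\ge0$$

on all bursts. It follows that

$$x=b\mu+a\mu',\qquad\tau x\le-b\mu,\qquad\tau x\le a\mu',$$
$$x'=b\mu'+a\mu,\qquad\tau x'\le-b\mu',\qquad\tau x'\le a\mu.$$

Adding the two rows gives

$$(\tau(a+b)+b)(\mu+\mu')\le0,\qquad(a-\tau(a+b))(\mu+\mu')\ge0.$$

By (4.3), $\mu+\mu'=0$, and then all four inequalities are equalities. So $-b\mu=a\mu'=-a\mu$, and all four coefficients vanish. Consequently the vectors $(E_L,E_L',M_e,M_o)$ of finitely many bursts positively span $\mathbb R^4$.

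Add two unit pulses in $\xi$, one at an even time and one at an odd time. By (4.13), their values of $M_\lambda$ have opposite signs.

Replace each burst in this list by three copies with delays $0,d,2d$ and amplitudes $1,-(1+\lambda^d),\lambda^d$, where $d$ is large and even. This annihilates the linear forms. It multiplies $(E_L,E_L',M_e,M_o)$ by one positive constant and $M_\lambda$ by another.

Arrange the resulting bursts with gaps between them, starting at a time $j\ge2$. Put the two that come from pulses first. Delay the others, by even amounts, until their values of $M_\lambda$ are as small as needed. Positive spanning by finitely many vectors is an open condition, so the vectors of the five quadratic forms now positively span $\mathbb R^5$.

Hence some combination of these vectors with strictly positive weights is zero. Multiply the bursts by the square roots of the weights. At the resulting point all nine forms vanish, $m_0=0$ and $m\not\equiv0$. Varying the amplitudes gives all five quadratic directions and does not change the linear forms.

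To obtain the linear directions, consider a unit pulse in $\xi$ at an even time $j$. By (4.10) and (4.11),

$$\rho_L=-S,\qquad\lambda^{j+1-L}p_L=\frac{aS}{Wt}+\frac S2(\lambda\bar r_1+\bar r_2)>0.$$

Pulses at two unused even times therefore span the directions $(\rho_L,p_L)$. The same holds for $\xi'$ at odd times. Choose an even $L$ beyond all these times.

Together with Lemma 4.2, this gives $U_*$ with $\Phi(U_*,0,0)=0$ and $D_U\Phi(U_*,0,0)$ surjective. Let $m_j^*$ be the values (4.13) at $U_*$.

**Step 4: growth of $D_{33}$.** Set $\chi_j=m_j^*$ for $j<L$. By (4.9) and the implicit function theorem, there is $U=U_*+O(\varepsilon^2)$ at which the components of $\Phi$ for $D_{23}$ and $D_{34}$ equal $\iota$ and all others vanish. This proves every assertion except the bound on $D_{33}$.

By (2.3), one step changes $H_{33}=D_{33}+r_3^2$ by exactly

$$\frac{2v_3}{t}(\ell r_3^+-r_3)+\frac{(1-\ell^2)v_3^2}{t^2}.$$

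In step $j$ we have

$$\frac{v_3}{t}=\frac{\varepsilon^4}{\bar t}\big(\nu+\varepsilon m_j^*+O(\varepsilon^2)\big),\qquad\ell r_3^+-r_3=\varepsilon^2\big(m_j^*+O(\varepsilon^2)\big).$$

Moreover $\sum_jm_j^*=M_e+M_o=0$, and $r_3=0$ at times $0$ and $L$. So $D_{33}$ increases by

$$\frac{2\varepsilon^7}{\bar t}\sum_j(m_j^*)^2+O(\varepsilon^8),$$

which exceeds $\varepsilon^8$ for small $\varepsilon$. □

### 4.3 Proof of Theorem 4.1

**An infinite run.** Let $\varepsilon_i=(i+i_0)^{-1/10}$, with $i_0$ large. We construct the run in blocks of $L$ steps. Block $i$ starts, with a scale $\mu>0$, from the state $X(\varepsilon_i,\omega_i)$ transformed by multiplying $(\sigma,g)$ by $\mu$ and coordinate $3$ by $\varepsilon_i^{-4}$. In the resulting *original* coordinates,

$$D_{23}=D_{34}=\varepsilon_i^{-4},\qquad D_{33}=\Lambda_i:=\varepsilon_i^{-8}/\omega_i,\qquad v_3=\mu\nu.$$

Start with $\Lambda_0=i_0$ and $\mu=\varepsilon_0$. If $\Lambda_i\ge i+i_0=\varepsilon_i^{-10}$, then $\omega_i\le\varepsilon_i^2$. Apply Proposition 4.3 with $\iota$ defined by

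$$1+\varepsilon_i^2\iota=(\varepsilon_i/\varepsilon_{i+1})^4.$$

This is allowed because $\iota=O(\varepsilon_i^8)$. The block ends in a state of the form required for block $i+1$, with $\Lambda_{i+1}\ge\Lambda_i+1$. The construction therefore continues indefinitely.

For $k=iL+j$ with $0\le j<L$, let $\mu_k$ be $\lambda^j$ times the scale of block $i$. Below, $o(1)$ denotes a quantity that tends to zero as $k\to\infty$ and is uniformly small in $k$ when $i_0$ is large. Thus $\mu_{k+1}/\mu_k=\lambda+o(1)$.

From now on $s_k,y_k,g_k\in\mathbb R^6$ denote full vectors in the original coordinates, and superscripts denote components. Proposition 4.3(i) and (4.2) give

$$(s_k^{(2)},s_k^{(4)})=-\bar\alpha\mu_k\big(R^k\bar v+o(1)\big),\qquad s_k^{(3)}=s_k^{(2)}+s_k^{(4)}+o(\mu_k),\tag{4.15}$$
$$(y_k^{(2)},y_k^{(4)})=\bar A(s_k^{(2)},s_k^{(4)})+o(\mu_k).$$

All other components of $s_k$ and $y_k$ are $o(\mu_k)$. In particular, $s_k^{(0)}=O(\mu_k^2)$. Also $g_k\to-\mathbf e$, where $\mathbf e$ is the unit vector of coordinate $0$.

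**The matrix $A$.** Define $A\succ0$ by

$$x^TAx=\sum_{i\in\{0,1,5\}}(x^{(i)})^2+(x^{(2)},x^{(4)})\bar A(x^{(2)},x^{(4)})^T+\omega_0\big(x^{(3)}-x^{(2)}-x^{(4)}\big)^2.$$

The terms in $x^{(2)}x^{(4)}$ cancel, so $A$ has pattern $F$. By (4.15), $y_k=As_k+o(\mu_k)$.

Put $x_k=-\sum_{j\ge k}s_j$. Then $x_{k+1}=x_k+s_k$, the points $x_k$ tend to $0$ R-linearly, and

$$\delta_k:=g_k+\mathbf e-Ax_k=-\sum_{j\ge k}(y_j-As_j)=o(\mu_k).$$

**The function.** We add bumps to a quadratic, as in [9], but each bump may depend on only two adjacent coordinates. By (4.15), the sequences $x_k^{(2)}$ and $x_k^{(4)}$ decrease with gaps comparable to $\mu_k$. So there is $d>0$, independent of the large $i_0$, such that the intervals $[x_k^{(l)}-d\mu_k,\,x_k^{(l)}+d\mu_k]$ are pairwise disjoint for each $l\in\{2,4\}$.

Let $\pi(i)=2$ for $i\le3$ and $\pi(i)=4$ for $i=4,5$, so that $(i,\pi(i))\in F$. Let $\Theta$ be a smooth function supported in $(-1,1)$ and equal to $1$ near $0$. Define $f(x)=-x^{(0)}+\frac12x^TAx+f_1(x)$, where

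$$f_1(x)=\sum_{i=0}^5\sum_{k\ge0}\delta_k^{(i)}\,(x-x_k)^{(i)}\;\Theta\Big(\frac{(x-x_k)^{(i)}}{d\mu_k}\Big)\,\Theta\Big(\frac{(x-x_k)^{(\pi(i))}}{d\mu_k}\Big).$$

For fixed $i$ the terms have disjoint supports, and their $C^2$ norms are $O(\|\delta_k\|/\mu_k)=o(1)$. Hence the series converges in the $C^2$ norm, and $\sup\|\nabla^2f_1\|$ is as small as we wish for large $i_0$. Thus $f$ has pattern $F$ and is $\kappa$-close to $A$.

Moreover $f_1(x_k)=0$ and $\nabla f_1(x_k)=\delta_k$, so $\nabla f(x_k)=g_k$. The constructed sequence is therefore a run of MCQN with BFGS on $f$. It converges to $0$, where $\nabla f(0)=-\mathbf e$.

**The line search.** We have $-g_k^Ts_k=\bar\alpha\mu_k^2(1+\bar t^2+o(1))$. Since $f$ agrees with its quadratic part at the iterates,

$$f(x_{k+1})-f(x_k)=\tfrac12(g_k+g_{k+1})^Ts_k+o(\mu_k^2).$$

With (4.2), this gives

$$\frac{g_{k+1}^Ts_k}{g_k^Ts_k}=\frac S{S+C}+o(1),\qquad\frac{f(x_{k+1})-f(x_k)}{g_k^Ts_k}=\frac12+\frac{S}{2(S+C)}+o(1).$$

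By (4.3) and $c_1<1/2$, the strong Wolfe conditions hold for every $k$ once $i_0$ is large. □

## 5 Conclusions and Discussions

The question in [5] has a negative answer for BFGS in every dimension $n\ge6$. On the function of Theorem 4.1, ordinary BFGS converges for all Wolfe stepsizes by [11], so the failure is caused by the completion.

Corollary 3.2 shows that convergence to a wrong point cannot occur for a constant $\phi\in(0,1)$. The difference is visible in (3.1). For $\phi<1$, the term $-(1-\phi)Q$ absorbs the effect of a small variation of the Hessian, however large $H_k$ is. For BFGS that term is absent, and Proposition 4.3 uses a vanishing variation to make $H_k$ unbounded.

The counterexample uses a specially chosen, ill-conditioned $H_0$ and specially chosen Wolfe stepsizes, and its Hessian is only shown to be continuous. We have not decided whether MCQN with BFGS can fail with a Lipschitz Hessian, with exact line searches, or in dimensions $3$ to $5$. For $0<\phi<1$, it remains open whether the iterates can fail to converge on uniformly convex functions that are far from quadratic.
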